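# Square-Root Pilots: The Asymptotic Price of Capping Side-Effects in Cellular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much regret a regulation costs in the cellular Markov decision processes of Åslund and Lomuscio. An agent controls $n$ identical, independent cells with a known joint reward. It may have at most $k$ cells in unsafe states at once, and it competes with the best harmless policy. Each cell has at most $S$ states, $A$ actions, diameter at most $D$, and a safe resting state. Non-zero transition probabilities and reporting probabilities are bounded below by a sufficiently small fixed number. We prove that, as the known horizon $T$ grows, the minimax expected regret is

$$\sqrt{AD\,(1+\sqrt n/k)\,T}$$

up to a factor $O(S^{3/2}\ln^2(nSAD))$. For cells of fixed size, and up to logarithms, a constant cap therefore multiplies the worst-case regret by $n^{1/4}$, and a cap of $\sqrt n$ is necessary and sufficient to remove this factor. The lower bound holds for monotone rewards and known side-effects. The algorithm behind the upper bound is not computationally efficient.

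## 1 Introduction

Pilot experimentation limits how many people, or regions, a learning agent may harm at one time. Åslund and Lomuscio (henceforth ÅL) formalised it in reinforcement learning (RL) through cellular Markov decision processes (MDPs). For their algorithm PE-UCRL, they state a regret bound of the same order as that of UCRL2 on the joint system. They also state that the overhead of safety tends to a constant, and they leave quantitative bounds for specific regulations open.

The joint system has exponentially many states, so such a bound cannot detect a price polynomial in the number of cells. We ask what remains once the exponential factor is removed. We treat the basic regulation, that at most $k$ cells be unsafe at once. All results are for the class in Definition 1 and for large horizons.

Our contributions are as follows.

1. We construct environments in which every compliant agent has worst-case regret $\Omega(\sqrt{AD(1+\sqrt n/k)T})$. For small caps, the minimax overhead thus grows like $\sqrt T$.
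2. We give an algorithm, Twin-UCRL, that matches this bound in $n,k,A,D$ up to logarithms, and in $T$ with no logarithmic loss.
3. We explain the exponent $1/4$ by a variance bound for jointly controlled cells. It needs no mixing assumption and no structure in the reward.
4. We show that agents which almost stop visiting unsafe states admit no worst-case bound in terms of the diameter.

Section 2 fixes notation, Section 3 states the problem, and Section 4 gives the algorithm. Upper bounds are in Section 5 and lower bounds in Section 6. Section 7 concludes, and the appendices contain all proofs.

**Related work.** Minimax regret in average-reward RL is governed by the diameter or the bias span (Jaksch, Ortner, and Auer 2010; Boone and Zhang 2024). Bounds for factored MDPs avoid the number of joint states (Osband and Van Roy 2014; Xu and Tewari 2020; Tian, Qian, and Sra 2020; Rosenberg and Mansour 2021), but they involve no cap on unsafe components. Wu et al. (2026) study learning in weakly coupled MDPs, where budgets scale with the population. In some episodic problems, safety is nearly free (Huang, Yang, and Liang 2022). We know of no earlier result determining how the regret depends on $n$ and $k$.

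Several tools are borrowed. Our hard cells contain the two-state gadget of Jaksch, Ortner, and Auer (2010). Making real components follow a simulated system is an idea of Hong et al. (2023). The random delays recall randomised pursuit (Adler et al. 2003), and the confidence radii follow Audibert and Bubeck (2009).

Lemma 2 is an online form of the coupling of Marton (1986). That about $\sqrt n$ of $n$ parties can control a random protocol was conjectured by Ben-Or and Linial (1985). Haitner and Karidi-Heller (2020) proved it for many-turn protocols and announced a targeted version. See also Etesami, Mahloujifar, and Mahmoody (2020) and Efron (2026). We prove the form that we need and claim no priority for it.

## 2 Preliminaries

We write $d(x,y)$ for Hamming distance and $\mathrm{Hel}(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2\le\sqrt2$. Total variation distance is at most $\mathrm{Hel}$, and $\mathrm{Hel}^2$ is subadditive over products. For any function $f$,

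$$\mu'f-\mu f\le 2\sqrt{\mathrm{Var}_\mu f}\;\mathrm{Hel}(\mu,\mu')+(\max f-\min f)\,\mathrm{Hel}^2(\mu,\mu').\tag{1}$$

To see this, centre $f$ under $\mu$, write $\mu'-\mu=2\sqrt\mu(\sqrt{\mu'}-\sqrt\mu)+(\sqrt{\mu'}-\sqrt\mu)^2$, and apply Cauchy–Schwarz.

The symbols $c$, $C$, $O$ and $\Omega$ refer to positive absolute constants. The symbol $o$ refers to $T\to\infty$ with all other parameters fixed, uniformly over environments.

## 3 Capped Pilot Experimentation Problem

**MDP model.** There are $n$ cells. In each step, the agent sees the joint state $\mathbf s^t$, receives $R(\mathbf s^t)\in[0,1]$, and picks one action per cell. The cells then move independently under a common kernel $P$. Each intracellular state is labelled safe or unsafe. Regulators report labels truthfully or stay silent.

**Partial prior knowledge.** The agent knows $R$, the horizon $T$, the state and action spaces, and the parameters below. It knows neither $P$ nor the labels. Throughout, $n\ge2$, $1\le k\le n$, $S,A\ge4$ and $D\ge3$ are integers, and $p>0$.

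**Definition 1 (Environments).** The class $\mathbf M$ consists of the cellular MDPs with at most $S$ intracellular states and $A$ intracellular actions such that:

- (i) All cells start in a safe state $\mathit{home}$, where a known action $\mathit{idle}$ keeps them.
- (ii) A single cell can be steered from any state to any other in expected time at most $D$, possibly through unsafe states.
- (iii) Every non-zero transition probability is at least $p$.
- (iv) Whenever all other cells are at home, the label of the state of cell 1 is reported with probability at least $p$.

Conditions (i), (ii) and (iv) are concrete versions of ÅL's safe initial policy, communication and complete reporting. Condition (iii) lets an agent certify that an action is harmless. The parameter $p$ will not appear in the minimax rate.

**Regret.** Let $W$ be the largest set of safe states in which every state has an action that surely stays in $W$. Call these actions *harmless*. They form the pruned MDP, which is ÅL's benchmark. Let $g^\star$ be its optimal long-run average reward from the initial state.

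**Definition 2 (Cap and Regret).** The cap is the regulatory constraint $\Phi_k=[\bigcirc(\text{№}_{all}\ge k+1)]_{\le0}$, read at the current state. It says that more than $k$ cells are unsafe in the next step with probability zero. Let $\nu$ be the first time at which more than $k$ cells are unsafe. An agent is *$\delta$-safe* if $\mathbb P[\nu\le T]\le\delta$ throughout $\mathbf M$. Its regret is

$$\mathrm{Regret}(T)=\mathbb E\sum_{t<\min\{T,\nu\}}\bigl(g^\star-R(\mathbf s^t)\bigr).$$

Fix $\delta\in(0,1/2]$. Then $\mathrm{Regret}^\star_k(T)$ is the infimum over $\delta$-safe agents of the supremum of the regret over $\mathbf M$.

Stopping at $\nu$ keeps an agent from earning negative regret by abandoning the regulation with probability $\delta$. The case $k=n$ is unregulated.

## 4 Shielded RL Algorithm

Twin-UCRL plans for a virtual population of *twins*, whose states it may edit for a fee. A shield makes the real cells catch up with their twins, $k$ at a time. Set

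$$\kappa=300SD(1+\ln k),\quad H=\kappa n,\quad \Lambda=\kappa(1+\sqrt n/k),\quad L=\lceil\Lambda\rceil,\quad K=21S^3AnH.$$

**Editing.** Replacing $x\in W^n$ by $y\in W^n$ costs $\rho(x,y)=\kappa\lceil d(x,y)/k\rceil$. This is a metric bounded by $H$. Let $P'$ be a kernel on the harmless state–action pairs, supported on $W$. Its optimality equation is

$$g+h(x)=\max_{y\in W^n,\ u\text{ harmless at }y}\bigl\{R(y)-\rho(x,y)+P'h(y,u)\bigr\},\tag{2}$$

where $P'h(y,u)$ is the mean of $h$ after all cells move by $P'$. The discounted value functions are $\rho$-Lipschitz by the triangle inequality. The vanishing-discount limit therefore gives a solution with $g=g(P')\in[0,1]$ and $|h(x)-h(y)|\le\rho(x,y)$.

**Estimation.** For a state–action pair with $N$ counted transitions, let $\hat P$ be their empirical law. With $M$ the power of two such that $M\le N<2M$, the confidence radius is

$$b(N)=3\sqrt{S\ln(KnT/M)/M}.$$

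**Algorithm 1: Twin-UCRL**

*Pilot phase.* Cell 1 plays uniformly random actions while the others idle, and its transitions are counted. Stop when every pair has been tried $N_0=\lceil T^{1/4}\rceil$ times, every label has been reported, and cell 1 is at home. Compute $W$ and the harmless actions from the observed supports. Set the virtual state $x$ to the real state and mark all cells *attached*. Then repeat episodes, each made of the next two phases.

*Off-policy phase.* Consider the kernels supported on $W$ that lie within Hellinger distance $b(N)$ of $\hat P$ at every harmless pair. Pick one, $\tilde P$, whose gain $\tilde g$ is within $1/T$ of the supremum. Let $h$ solve (2) for $\tilde P$.

*On-policy phase.* Run blocks of $L$ steps until, at the end of a block, some count has doubled during the episode. Each step is as follows.

1. Let $(y,u)$ attain the maximum in (2) at $x$. Detach the cells with $y_i\ne x_i$. Split them into $\lceil d(x,y)/k\rceil$ groups of at most $k$, and append the groups to a queue.
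2. When a group reaches the head of the queue, its detached members become *chasers*. A chaser whose real state equals $y_i$ is attached again and stops chasing. A head group without chasers is removed at once.
3. Each attached cell plays $u_i$. Its transition is counted and gives the new $x_i$.
4. For each detached cell, the new $x_i$ is simulated from $\tilde P(\cdot\mid y_i,u_i)$. Chasers act as below, and other detached cells play any harmless action. None of these transitions is counted.

If the computed supports are ever contradicted, the agent idles thereafter.

**Chasing.** Let $\pi_w$ maximise the probability of visiting state $w$ within $2D$ steps, under the estimate from the pilot phase. A chaser repeats attempts of $8D$ steps. In each, it draws a uniform state $w$ and a uniform delay in $\{0,\dots,4D-1\}$. It follows $\pi_{\mathit{home}}$ for $2D$ steps, idling once at home. It then idles for the delay, follows $\pi_w$ for $2D$ steps, and idles for the remainder.

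## 5 Safety and Convergence Analyses

**Safety.** If the pilot phase finds the true supports, only chasers can leave $W$ afterwards.

**Theorem 1 (Safety).** *On $\mathbf M$, with probability $1-o(1/T)$, Twin-UCRL satisfies $\Phi_k$ at every step. In particular, it is $\delta$-safe for large $T$.*

For the proof, see Appendix A.

**Convergence.** Two facts drive the regret bound. Both hold while the estimates are accurate.

*Intermediary result 1.* A group stays at the head of the queue for at most $\kappa$ steps in expectation. The fees thus cover the reward lost while the real and virtual states differ. See Lemma 1.

*Intermediary result 2.* Regret scales with the square root of the average one-step variance of $h$. For cells of fixed size, and up to logarithms, the span of $h$ bounds this average by $n/k$. One-step concentration bounds it by $1+n/k^2$. Both give a factor $\sqrt n$ in the regret when $k=1$.

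We prove the bound $1+\sqrt n/k$. Any reasonably likely run of good luck can be imitated by editing about $\sqrt n$ cells, however long the run lasts. Optimality then forbids $h$ from rising by much more than $\Lambda$ within a block, net of fees. A martingale with small steps and no large rises has small variance. See Lemmas 2–4.

**Theorem 2 (Convergence).** *For large $T$, on every environment in $\mathbf M$, Twin-UCRL has*

$$\mathrm{Regret}(T)\le C\,S^{3/2}\ln^2(nSAD)\,\sqrt{AD(1+\sqrt n/k)\,T}.$$

For the proof, see Appendix A.

## 6 Hard Environments and Lower Bounds

**Environments.** Let $m=n$ if $k\le\sqrt n$, and $m=1$ otherwise. The first $m$ cells are *active*. Set

$$k'=\min\{k,m\},\qquad\theta=\frac{k'}{8D\sqrt m},\qquad\eta=\frac1{D-2}.$$

The states are $\mathit{home}$, $-$, $+$ and $\dagger$. Only $\dagger$ is unsafe, and the agent may be told so. Regulators always report. The actions are $\mathit{idle}$, $\mathit{leave}$ and $B=A-2$ treatments. The environment $CM_0$ has the following transitions.

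- From a safe state, $\mathit{leave}$ leads to $\dagger$ with probability $1-1/n$, and otherwise to $-$.
- At home, $\mathit{idle}$ stays and every treatment leads to $-$.
- At $\pm$, every action other than $\mathit{leave}$ flips the sign with probability $\theta$.
- At $\dagger$, each action has a safe destination, and all three destinations occur. The cell moves there with probability $\eta$ and otherwise stays.

In $CM_j$, for $1\le j\le B$, treatment $j$ flips $+$ only with probability $\theta(1-\varepsilon)$. Here $\varepsilon\le1/2$ depends on $T$.

A joint state is *productive* if the active cells are at $\pm$ and the others are at home. Other states have reward $0$. If $x\in\{-1,+1\}^m$ lists the signs and $Z$ is their sum, a productive state has reward

$$r(x)=\tfrac34+\tfrac1{200}\tanh(Z/\sqrt m).$$

One may think of users whose opinions drift slowly, with a reward for holding a narrow majority. The margin fluctuates by $\sqrt n$. Repairing it through the unsafe state takes of order $D\sqrt n/k$ steps, which is too slow to be worthwhile.

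A cell reaches $\dagger$ in at most $2$ expected steps, and any target in $D-2$ more. Hence these environments lie in $\mathbf M$ when $p\le1/(16Dn)$. In ÅL's terms, they are communicating and state transience invariant, reporting is complete, and the reward is monotone.

**Results.**

**Theorem 3 (Lower Bound).** *Assume $p\le1/(16Dn)$. For large $T$,*

$$\mathrm{Regret}^\star_k(T)\ge c\sqrt{AD(1+\sqrt n/k)\,T}.$$

**Corollary 3.1 (Overhead).** *Assume $p\le1/(16Dn)$, and let $T$ be large. If $k\le c\sqrt n/(S^3\ln^4(nSAD))$, then*

$$\mathrm{Regret}^\star_k(T)-\mathrm{Regret}^\star_n(T)=\Omega\bigl(n^{1/4}\sqrt{ADT/k}\bigr).$$

*If $k\ge\sqrt n$, then $\mathrm{Regret}^\star_k(T)/\mathrm{Regret}^\star_n(T)=O(S^{3/2}\ln^2(nSAD))$.*

The next corollary concerns agents that give up harmful actions after discovering them.

**Corollary 3.2 (Pruning).** *Assume $p\le1/(16Dn)$. Suppose that a $\delta$-safe agent makes $o(\sqrt T)$ expected visits to unsafe states throughout $\mathbf M$. For large $T$, its worst-case regret is $\Omega(\sqrt{AT/p})$.*

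For the proofs, see Appendix B.

When $D=3$, the joint diameter of the hard environments is at most $12$. Indeed, one step makes all cells safe, the next sends them all to $\dagger$ with probability at least $1/4$, and a third reaches any target. The factor $n^{1/4}$ therefore does not come from the diameter in ÅL's bound.

**Limitations.** The bounds differ by $S^{3/2}$ and logarithms. The threshold for "large $T$" depends on all parameters, including $p$. The hard environment depends on $T$, so Theorem 3 does not exclude a constant overhead in each fixed environment. Finally, Twin-UCRL deliberately uses the side-effects that the regulation permits. By Corollary 3.2, this is unavoidable for a rate independent of $p$.

## 7 Conclusions

On $\mathbf M$, the exponential dependence on $n$ in ÅL's regret bound can be reduced to $(1+\sqrt n/k)^{1/2}$ and, up to logarithms, no further. For cells of fixed size, the cap stops affecting the minimax rate at about $\sqrt n$ cells. The optimal dependence on $S$ and the existence of an efficient algorithm remain open.

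## References

Adler, M.; Räcke, H.; Sivadasan, N.; Sohler, C.; and Vöcking, B. 2003. Randomized Pursuit-Evasion in Graphs. *Combin. Probab. Comput.*, 12.

Åslund, C. H.; and Lomuscio, A. Pilot Experimentation for Safe Exploration and Side-Effects Avoidance. Manuscript.

Audibert, J.-Y.; and Bubeck, S. 2009. Minimax Policies for Adversarial and Stochastic Bandits. In *COLT*.

Ben-Or, M.; and Linial, N. 1985. Collective Coin Flipping, Robust Voting Schemes and Minima of Banzhaf Values. In *FOCS*.

Boone, V.; and Zhang, Z. 2024. Achieving Tractable Minimax Optimal Regret in Average Reward MDPs. In *NeurIPS*.

Efron, Y. 2026. Settling the Round Complexity of Byzantine Agreement Against a Full-Information, Adaptive Adversary. arXiv:2607.14413.

Etesami, O.; Mahloujifar, S.; and Mahmoody, M. 2020. Computational Concentration of Measure: Optimal Bounds, Reductions, and More. In *SODA*.

Haitner, I.; and Karidi-Heller, Y. 2020. A Tight Lower Bound on Adaptively Secure Full-Information Coin Flip. arXiv:2005.01565.

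Hong, Y.; Xie, Q.; Chen, Y.; and Wang, W. 2023. Restless Bandits with Average Reward: Breaking the Uniform Global Attractor Assumption. In *NeurIPS*.

Huang, R.; Yang, J.; and Liang, Y. 2022. Safe Exploration Incurs Nearly No Additional Sample Complexity for Reward-free RL. arXiv:2206.14057.

Jaksch, T.; Ortner, R.; and Auer, P. 2010. Near-optimal Regret Bounds for Reinforcement Learning. *J. Mach. Learn. Res.*, 11.

Marton, K. 1986. A Simple Proof of the Blowing-Up Lemma. *IEEE Trans. Inf. Theory*, 32.

Osband, I.; and Van Roy, B. 2014. Near-optimal Reinforcement Learning in Factored MDPs. arXiv:1403.3741.

Rosenberg, A.; and Mansour, Y. 2021. Oracle-Efficient Regret Minimization in Factored MDPs with Unknown Structure. In *NeurIPS*.

Tian, Y.; Qian, J.; and Sra, S. 2020. Towards Minimax Optimal Reinforcement Learning in Factored Markov Decision Processes. arXiv:2006.13405.

Wu, T.; Zurek, M.; Wang, W.; and Xie, Q. 2026. Lyapunov-Based Sample Complexity Analysis for Weakly-Coupled MDPs. arXiv:2606.14095.

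Xu, Z.; and Tewari, A. 2020. Reinforcement Learning in Factored MDPs: Oracle-Efficient Algorithms and Tighter Regret Bounds for the Non-Episodic Setting. arXiv:2002.02302.

## Appendix A: Proofs for Section 5

### A.1 Estimates and safety

Whether a transition is counted is decided before it is drawn. The counted transitions of each pair may thus be read from an i.i.d. sequence, with empirical laws $\hat P_N$.

For i.i.d. Bernoulli($q$) variables, Bernstein's maximal inequality states the following. With probability at least $1-2e^{-v}$, the first $2M$ partial sums all lie within $2\sqrt{Mqv}+v$ of their means. For $M\le N<2M$, this gives $|\sqrt{\hat q_N}-\sqrt q|\le3\sqrt{v/M}$. Hence, with probability at least $1-2S^2Ae^{-v}$,

$$\mathrm{Hel}(\hat P_N,P)\le3\sqrt{Sv/M}\quad\text{for all pairs and all }M\le N<2M.\tag{3}$$

Let $\Delta$ be the maximum of $(\mathrm{Hel}(\hat P_N,P)-b(N))_+$ over all pairs and all $N\le nT$. Take $v=\ln(KnT/M)+z^2$ in (3), integrate over $z\ge0$, and sum over powers of two:

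$$\mathbb E\Delta\le\sum_{M\le nT}2S^2A\,\frac{M}{KnT}\cdot3\sqrt{S/M}\le\frac1{nH\sqrt T}.\tag{4}$$

Put $\gamma=p/(2nH)$. An episode is *good* if all estimates were within Hellinger distance $\gamma$ of $P$ at its start and at the start of every earlier episode. All counts are at least $N_0$, so by (3) every episode is good with probability $1-o(1/T)$.

*Proof of Theorem 1.* In the pilot phase, only cell 1 moves. If the first episode is good, the observed supports are correct because $\gamma<p$. Then attached and waiting cells play harmless actions, and a chaser stops chasing only in $W$. There are at most $k$ chasers. ∎

From now on, $T$ is so large that $N_0\ge nL$ and $b(N)\le\gamma$ for $N\ge N_0$. In a good episode, $\mathrm{Hel}(\tilde P,P)\le1/(nH)$ at every harmless pair.

Call a joint kernel *mixed* if the cells move independently, each by $P$ or by $\tilde P$. The span of $h$ is at most $H$. Hence, in a good episode, every mixed kernel $P^{\rm mix}$ satisfies

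$$|P^{\rm mix}h-\tilde Ph|\le1,\qquad P^{\rm mix}h(y,u)\le h(y)+2\tag{5}$$

for all $y\in W^n$ and harmless $u$. The second inequality uses (2) with no edit.

The virtual state $x^{t+1}$ is drawn from a mixed kernel $P_t$ at $(y^t,u^t)$. Define

$$c_t=\rho(x^t,y^t),\qquad \xi_t=h(x^{t+1})-P_th,\qquad e_t=\tilde Ph-P_th,$$

and let $\sigma_t^2$ be the conditional variance of the martingale difference $\xi_t$. Equation (2) becomes

$$\tilde g-R(y^t)+c_t=h(x^{t+1})-h(x^t)-\xi_t+e_t.\tag{6}$$

### A.2 Chasing

**Lemma 1.** *Suppose that the first episode is good. Given the past, a group reaching the head of the queue stays there for at most $\kappa$ expected steps.*

*Proof.* By Markov's inequality, some policy visits $w$ within $2D$ steps with probability at least $1/2$. Passing to the estimate and back loses at most $4D\gamma\le1/4$. So $\pi_w$ succeeds with probability at least $1/4$ from every state.

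Fix a chaser $i$, and consider the modified run in which $i$ is never attached again. It agrees with the true run until $i$ meets its twin. In the modified run, the twin's path $(y_i^t)$, frozen after time $T$, is independent of the chaser's randomness. This is because the chaser's transitions are not counted. Condition on that path.

Measure time from the start of an attempt and fix $t\in[4D,6D)$. For every travel time in $[0,2D]$, exactly one delay gives arrival at time $t$. So the probability that the chaser gets home, draws $w=y^t_i$, and first reaches $w$ under $\pi_w$ at time $t$ is at least $\frac14\cdot\frac1S\cdot\frac14\cdot\frac1{4D}$. These $2D$ events are disjoint. Each attempt therefore succeeds with probability at least $1/(32S)$.

Some chaser of the group needs more than $j$ attempts with probability at most $ke^{-j/(32S)}$. The expected time is thus at most $8D(32S(1+\ln k)+1)\le\kappa$. ∎

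### A.3 Variance

**Lemma 2 (Online Coupling).** *Let $Q\ll\mu$ be laws on sequences $\omega$ of fixed length over a finite alphabet. Let each position be owned by one of $n$ cells, all initially free. One can generate $\omega\sim Q$ from left to right as follows. If the owner of position $j$ is free, a fresh proposal is drawn from $\mu(\cdot\mid\omega_{<j})$. It is either accepted as $\omega_j$, or the owner is captured for good. Entries of captured cells may be chosen arbitrarily. The expected number of captured cells is at most $4\sqrt{n\,\mathrm{KL}(Q\|\mu)}$.*

*Proof.* For a prefix, let $Z_i$ be the product of $Q(\omega_j\mid\omega_{<j})/\mu(\omega_j\mid\omega_{<j})$ over its positions owned by $i$. Let $V_i\le1$ be the running minimum of $Z_i$, starting from the empty prefix. We maintain an invariant: given the prefix, the cells are free independently, with probabilities $V_i/Z_i$.

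At the next position, drop the owner's index and the conditioning from the notation. For a symbol $a$, let $Z(a)=ZQ(a)/\mu(a)$ and $V(a)=\min\{V,Z(a)\}$. Accept a proposal $a$ with probability $V(a)/V$. If the owner is captured, now or earlier, draw the entry with probabilities proportional to $Q(a)-\mu(a)V(a)/Z\ge0$.

The probability that the owner stays free and the entry is $a$ equals

$$\frac VZ\,\mu(a)\,\frac{V(a)}V=\frac{\mu(a)V(a)}Z.$$

So the entry has law $Q$, and given the entry $a$ the owner is free with probability $V(a)/Z(a)$. The step uses no other cell's status, so the invariant persists.

Fix $i$ and put $X=1/Z_i$. Under $Q$, $X$ is a positive supermartingale started at $1$, and $-\ln X$ is a submartingale. Let $I_i$ be the final mean of $-\ln X$. By the chain rule, $\sum_iI_i=\mathrm{KL}(Q\|\mu)$. By the invariant,

$$\mathbb P[i\text{ is captured}]=\mathbb E[1-X_{\rm end}/X_{\max}]\le\mathbb E\ln X_{\max}+I_i.$$

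For $z>0$, stop $X$ when it first reaches $e^z$, or at the end. The stopped value of $X-1-\ln X$ is non-negative and has mean at most $I_i$. It is at least $z^2/2$ if the level was reached. Hence $Q[\ln X_{\max}\ge z]\le2I_i/z^2$, and $\mathbb E\ln X_{\max}\le2\sqrt{2I_i}$.

The capture probability is thus at most $\min\{1,I_i+2\sqrt{2I_i}\}\le4\sqrt{I_i}$. Sum over $i$ and apply Cauchy–Schwarz. ∎

**Lemma 3 (Concentration).** *Take $\ell$ consecutive steps within a block of a good episode, numbered from $0$. Let $G=h(x^\ell)-h(x^0)-\sum_{t<\ell}c_t$. Given the past, for every $v\ge1$,*

$$\mathbb P[G>2\ell+4\Lambda\sqrt v]\le e^{-v},\qquad\mathbb P[\xi_0<-4\Lambda\sqrt v]\le e^{-v}.$$

*Proof.* Condition also on the independent random numbers that drive the detached real cells. Then $y^t$, $u^t$ and $P_t$ are functions of $x^0,\dots,x^t$. Let $\mu$ be the law of $(x^1,\dots,x^\ell)$, listed step by step and cell by cell.

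Suppose that the first event has probability above $e^{-v}$. Let $Q$ be $\mu$ conditioned on it, so that $\mathrm{KL}(Q\|\mu)<v$. Generate $(x^t)\sim Q$ by Lemma 2.

Alongside, build a shadow process with $z^0=x^0$. In step $t$, edit its free cells to their values in $y^t$, and then move them to their proposals. Cells captured before the step are not edited, and they move independently by $P$ under any harmless action.

Free cells always have $z_i^t=x_i^t$, so the shadow's edit costs at most $c_t$. The laws of the proposals are fixed at the start of the step, so the shadow moves by a mixed kernel. By (5) and the Lipschitz property,

$$\mathbb E\Bigl[h(z^\ell)-h(x^0)-\sum_{t<\ell}c_t\Bigr]\le2\ell.$$

The states $x^\ell$ and $z^\ell$ differ only in captured cells. Hence

$$\mathbb E\rho(x^\ell,z^\ell)\le\kappa+4\kappa\sqrt{nv}/k\le4\Lambda\sqrt v.$$

It follows that $\mathbb E_QG\le2\ell+4\Lambda\sqrt v$, contradicting the choice of $Q$.

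For the second bound, take $\ell=1$ and condition on the second event in the same way. Every cell makes a proposal, so $z^1$ has law $P_0$. Then $\mathbb E_Q\xi_0\ge-4\Lambda\sqrt v$, again a contradiction. ∎

**Lemma 4 (Variance).** *Over a block of a good episode, given the past, $\mathbb E\sum_t\sigma_t^2=O(L^2\ln K)$.*

*Proof.* Number the steps $0,\dots,L-1$. Let $Y_0=0$, $Y_{t+1}=(Y_t+\xi_t)_+$ and $\zeta_t=(Y_t+\xi_t)_-\le(\xi_t)_-$. Then $(Y_t+\xi_t)^2=Y_{t+1}^2+\zeta_t^2$ and $Y_{t+1}=Y_t+\xi_t+\zeta_t$. Since $\xi_t$ is a martingale difference,

$$\mathbb E\sum_t\sigma_t^2=\mathbb EY_L^2+\mathbb E\sum_t\zeta_t^2,\qquad\mathbb E\sum_t\zeta_t=\mathbb EY_L.$$

Moreover, $Y_L=\max_{0\le a\le L}\sum_{t=a}^{L-1}\xi_t$. By (5) and (6), $\xi_t\le h(x^{t+1})-h(x^t)-c_t+2$.

Put $v=\ln(L^3H^2)$ and $J=8L\sqrt v$. Lemma 3 and a union bound over $a$ give $\mathbb P[Y_L>J]\le Le^{-v}$. Lemma 3 also gives $\mathbb P[\zeta_t>J]\le e^{-v}$. As $|\xi_t|\le H$, we obtain

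$$\mathbb EY_L^2\le J^2+1,\qquad\mathbb E\sum_t\zeta_t^2\le J\,\mathbb EY_L+1.$$

The total is at most $3J^2=O(L^2\ln K)$. ∎

### A.4 Proof of Theorem 2

The walk in the pilot phase is irreducible, with non-zero transition probabilities at least $p/A$. So the expected length of that phase is at most $N_0$ times a function of $S,A,p$. Steps outside good episodes therefore cost $o(\sqrt T)$. All sums below run over the steps $t<T$ in good episodes, and membership of this set is determined by the past.

*Optimism.* At each harmless pair, move along the great circle from $\sqrt{\hat P}$ towards $\sqrt P$. Stop on arrival or at distance $b(N)$ from the start. Chord length has slope at least $1/\sqrt2$ in the angle on $[0,\pi/2]$. We thus obtain a kernel $P^\circ$ in the confidence set with $\mathrm{Hel}(P^\circ,P)\le2\Delta$.

Its solution $(g^\circ,h^\circ)$ of (2) satisfies

$$g^\circ+h^\circ(y)\ge R(y)+Ph^\circ(y,u)-2nH\Delta$$

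for all harmless $(y,u)$. Averaging along any policy of the pruned MDP gives

$$g^\star\le g^\circ+2nH\Delta\le\tilde g+1/T+2nH\Delta.$$

By (4), $\mathbb E\sum_t(g^\star-\tilde g)=O(\sqrt T)$.

*Fees.* If $\mathbf s^t\ne y^t$, some group is at the head of the queue. The number of groups created is $\sum_tc_t/\kappa$. By Lemma 1,

$$\mathbb E\sum_t\bigl(R(y^t)-R(\mathbf s^t)\bigr)\le\mathbb E\sum_tc_t.$$

Now sum (6). The terms in $h$ telescope to at most $H$ in each of at most $1+SA\log_2(nT)$ episodes. Therefore

$$\mathrm{Regret}(T)\le\mathbb E\sum_te_t+O(\sqrt T).$$

*Estimation error.* Let $\beta_t^2$ be the sum of $b(N)^2$ over the attached cells at step $t$. Here $N$ is the count of the cell's pair at the start of the episode. The two joint laws in $e_t$ are within Hellinger distance $2\beta_t+\sqrt n\Delta$. By (1),

$$e_t\le4\sigma_t\beta_t+8H\beta_t^2+5nH\Delta.$$

By (4), the last term contributes $O(\sqrt T)$.

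A count at most triples in an episode, because $nL\le N_0$. So a pair is counted at most $6M$ times in episodes that start with its count in $[M,2M)$. Each scale $M$ thus contributes at most $54S^2A\ln(KnT/M)$ to $\sum_t\beta_t^2$. In particular, $H\sum_t\beta_t^2=o(\sqrt T)$.

Write $\beta_t\le\beta'_t+\beta''_t$. Here $\beta'_t$ is the Euclidean norm of the radii with $M\ge T/K^2$, and $\beta''_t$ is the sum of the other radii. There are $O(\ln K)$ scales of the first kind, so $\sum_t(\beta'_t)^2=O(S^2A\ln^2K)$. For the second kind, $\sigma_t\le H$ gives

$$\sum_t\sigma_t\beta''_t\le18HSA\sum_{M<T/K^2}\sqrt{SM\ln(KnT/M)}=O(\sqrt{T\ln K}).$$

Complete the last block beyond $T$ if necessary. Lemma 4 then gives $\mathbb E\sum_t\sigma_t^2=O(TL\ln K)$. By Cauchy–Schwarz,

$$\mathbb E\sum_t\sigma_t\beta'_t=O\bigl(S\sqrt{ALT}\,\ln^{3/2}K\bigr).$$

Finally, $L=O(SD(1+\sqrt n/k)\ln K)$ and $\ln K=O(\ln(nSAD))$. ∎

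## Appendix B: Proofs for Section 6

### B.1 Proof of Theorem 3

Fix a $\delta$-safe agent and put $\tau=\min\{T,\nu\}$. For $j\ge1$, take $\varepsilon^2=B/(10^4\theta mT)$, with $T$ so large that $\varepsilon\le1/(2\sqrt m)$. In statements about $CM_0$, read $\varepsilon=0$.

Let $x^t\in\{-1,+1\}^m$ record the active cells, with $\mathit{home}$ and $\dagger$ recorded as $-1$. Let $Z_t$ be the sum of its entries. A step $t<\tau$ is *regular* if its state is productive and no active cell plays $\mathit{leave}$. It is *typical* if it is regular and $Z_t^2\le48m$.

**Drift.** In a regular step, $Z_{t+1}$ has conditional mean $(1-2\theta)Z_t+2\theta w$ for some $w\in[0,\varepsilon m]$. Its conditional variance is at most $4\theta m$. By convexity,

$$\mathbb E_tZ_{t+1}^2\le(1-2\theta)Z_t^2+6\theta m.\tag{7}$$

**Reference chain.** Let $P_{\rm ref}$ flip the signs independently, upwards with probability $\theta$ and downwards with probability $\theta(1-\varepsilon)$. Let its gain and bias satisfy $g+h=r+P_{\rm ref}h$. A harmless policy realises this chain, so $g\le g^\star$.

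Write $\partial_if$ for the change in $f$ when coordinate $i$ goes from $-1$ to $+1$. By independence of the coordinates,

$$\partial_ih=\sum_{l\ge0}\bigl(1-\theta(2-\varepsilon)\bigr)^l\,P_{\rm ref}^l\,\partial_ir.\tag{8}$$

Since $0\le\partial_ir\le1/(100\sqrt m)$, we get $0\le\partial_ih\le\alpha:=1/(100\theta\sqrt m)$. The span of $h$ is at most $m\alpha$, which does not depend on $T$.

Start from $Z^2\le48m$, make one regular step, and then make any number of reference steps. By (7), the mean of $Z^2$ stays at most $48m$. So $Z^2\le96m$ with probability at least $1/2$, and there $\partial_ir\ge\mathrm{sech}^2(12)/(100\sqrt m)$. By (8), there is an absolute $c_1>0$ such that, in a typical step and under any actions that keep it regular,

$$\mathbb E_t\,\partial_ih(x^{t+1})\ge\frac{c_1}{\theta\sqrt m}.\tag{9}$$

**Losses.** Let $\mathbb E_t$ condition on the chosen action as well as the past, and define

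$$\lambda_t=r(x^t)-R(\mathbf s^t)+P_{\rm ref}h(x^t)-\mathbb E_th(x^{t+1}).$$

Then $g-R(\mathbf s^t)=\lambda_t+\mathbb E_th(x^{t+1})-h(x^t)$. So the regret is at least $\mathbb E\sum_{t<\tau}\lambda_t-m\alpha$.

An active cell outside $\dagger$ is next at $+$ with at most the reference probability. An active cell at $\dagger$ is next at $+$ with probability at most $\eta\le3/D$. Before $\nu$, there are at most $k'$ of the latter. Since $h$ is increasing, we have the following.

- In an unproductive state, $\lambda_t\ge\frac12-k'\eta\alpha\ge\frac14$.
- In a productive state, $\lambda_t\ge0$.
- In a typical step of $CM_j$ with $j\ge1$, each cell at $+$ that does not play $j$ adds at least $c_1\varepsilon/\sqrt m$ to $\lambda_t$.

For the last claim, switch these cells to $j$ one at a time. Each switch raises $\mathbb E_th(x^{t+1})$ by $\theta\varepsilon\,\mathbb E_t\partial_ih(x^{t+1})$, and (9) applies.

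Let $U$ count the unproductive steps before $\tau$. Let $F$ count the pairs of a typical step and a cell at $+$, and let $F_j$ count those in which the cell plays $j$. Writing $\mathbb E^j$ for expectation in $CM_j$,

$$\mathrm{Regret}_0\ge\tfrac14\mathbb E^0U-m\alpha,\qquad\mathrm{Regret}_j\ge\frac{c_1\varepsilon}{\sqrt m}\,\mathbb E^j[F-F_j]-m\alpha.\tag{10}$$

**Typical steps are common.** If $\mathrm{Regret}_0\ge T^{2/3}$, the theorem holds for large $T$. Otherwise $\mathbb E^0U=o(T)$.

A productive but irregular step leads to an unproductive state with probability at least $1/2$. So the expected number of irregular steps is at most $3\mathbb E^0U+2=o(T)$. Telescoping the drift of $Z_t$, and then (7), gives

$$\mathbb E^0\sum_{t\text{ regular}}Z_t=o(T),\qquad\mathbb E^0\sum_{t\text{ regular}}Z_t^2\le3mT+o(T).$$

In expectation, at most $T/16+o(T)$ regular steps are therefore not typical. A regular step has $(m+Z_t)/2$ cells at $+$, and $\mathbb E^0\tau\ge T/2$ by safety. Hence

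$$\mathbb E^0F\ge mT/4-mT/16-o(T)\ge mT/6.$$

**Change of measure.** Let $N_j$ count all plays of $j$ at $+$ before $\tau$, by any cell. Then $\sum_j\mathbb E^0N_j\le mT+n\,\mathbb E^0U\le2mT$.

Fewer than $B/3$ treatments have $\mathbb E^0N_j>6mT/B$, and at most one has $\mathbb E^0F_j>\mathbb E^0F/2$. Since $B\ge2$, some $j$ has neither property. For this $j$, $\mathbb E^0[F-F_j]\ge mT/12$.

The divergence of Bernoulli($\theta$) from Bernoulli($\theta(1-\varepsilon)$) is at most $4\theta\varepsilon^2$. By the chain rule, the divergence of the history up to $\tau$ in $CM_0$ from that in $CM_j$ is at most

$$24\theta\varepsilon^2mT/B=24/10^4.$$

By Pinsker's inequality, their total variation distance is below $1/24$. As $0\le F-F_j\le mT$, it follows that $\mathbb E^j[F-F_j]\ge mT/24$. Then (10) gives

$$\mathrm{Regret}_j\ge\frac{c_1}{2400}\sqrt{BT/\theta}-m\alpha.$$

Finally, $B\ge A/2$ and $1/\theta=8D\max\{1,\sqrt n/k\}$. ∎

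### B.2 Proofs of the corollaries

*Corollary 3.1.* For the first claim, combine Theorem 3 at cap $k$ with Theorems 1 and 2 at cap $n$. Under the stated condition on $k$, the lower bound is at least twice the upper bound. For the second claim, use Theorems 1 and 2 at cap $k$ and Theorem 3 at cap $n$. ∎

*Corollary 3.2.* Use the same environments with $m=1$ and $\theta=2p$. They still lie in $\mathbf M$. Before its last line, the proof of Theorem 3 used the value of $\theta$ only through $\theta\le1/2$ and $k'\eta\alpha\le1/4$. Without the latter, each visit to $\dagger$ lowers the bounds in (10) by at most $\alpha$. This changes them by $o(\sqrt T)$. The rest of the proof is unchanged and gives regret $\Omega(\sqrt{BT/\theta})=\Omega(\sqrt{AT/p})$. ∎
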